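# A Short Proof of Stability for a Corrected PhD Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a PhD market, each student receives both an advisor and a co-advisor or stays single. Students rank the two kinds of supervisor separately, supervisors rank only students, and lists may be incomplete. Mordig et al. [2021] state that their PhD algorithm finds a stable matching with any two-sided stable matching algorithm as its engine. As printed, this is false for a market with three students. We change one line of the algorithm and prove the full statement, for all engines, from one counting lemma and a monotone iteration. It follows that the unchanged algorithm is correct if its last call returns the co-advisor-optimal matching. With Gale–Shapley engines, either version can be implemented in quadratic time. The corrected algorithm extends to chains of $n$ sides with quotas.

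## 1 Introduction

Many markets need more than two parties to complete a match. Stable matchings always exist for two sides [Gale and Shapley, 1962] but need not exist for three [Alkan, 1988], so positive results require structured preferences. Danilov [2003] gave such a result for complete lists. Mordig et al. [2021] allow incomplete lists in a market of advisors, students and co-advisors. Their *PhD algorithm* matches students to advisors, matches the successful students to co-advisors, removes those who fail at this second step, and repeats. Their main result (Theorem 5) asserts that the output is stable. Their Theorem 6 adds that any two-sided stable matching algorithms may be used, and that the set of matched persons does not depend on this choice.

The stability claim needs a correction. A student without a co-advisor still restricts which matchings are stable, so removing him can create a blocking triple (Section 3.2). Our remedy is to remove him from the advisor market only. We prove all of the above assertions for this version (Theorem 2). We deduce that the original version is stable when its last call is co-advisor-optimal (Theorem 3), and show that any other answer to that call fails in some market (Proposition 4).

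The remedy also shortens the proof. The argument of Mordig et al. uses comparative statics for the Gale–Shapley (GS) algorithm, two lemmas that follow partners across iterations, and a case analysis of proposals. Arbitrary engines need a further comparison with a pessimal matching. We follow a single set of students, treat all engines at once, and read stability off the last iteration. The only outside fact behind Theorem 2 is that two-sided stable matchings exist.

The tools have a long history. Monotone fixed-point descriptions of stability are due to Adachi [2000], Fleiner [2003], and Hatfield and Milgrom [2005], whose cumulative offer process also keeps rejected offers available. We apply this scheme with each two-sided market acting as one agent who chooses students. The required substitutability is known [Kawase, 2015; see Kawase and Yamaguchi, 2017]. We prove it directly, by the counting argument of the decomposition lemma [Knuth, 1976; Gale and Sotomayor, 1985]. Huang [2025] also alternates between two markets, but there the two sides are substitutes for the middle agents.

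Existence alone can already be obtained from stable supply chains [Ostrovsky, 2008] or stable flows [Fleiner, 2014; Cseh and Matuschke, 2019], and we claim no novelty for it. Fleiner's reduction is short, but it solves a single auxiliary market. It does not address the PhD algorithm, or arbitrary engines run on the two given markets.

## 2 Two-sided matching markets

A market $(M,W)$ has finitely many men and women. Each person $p$ has a strict order $>_p$ on the other side together with $p$ himself, which stands for being single. We write $\mu(p)$ for the partner of $p$ in a matching $\mu$, with $\mu(p)=p$ if $p$ is single. Submarkets inherit the preferences.

A matching is *individually rational* if $\mu(p)\ge_p p$ for all $p$. A pair $(m,w)$ *blocks* it if $w>_m\mu(m)$ and $m>_w\mu(w)$. It is *stable* if it is individually rational and has no blocking pair. Gale and Shapley [1962] proved that their algorithm returns a stable matching, and that every proposer weakly prefers it to every other stable matching. We use this optimality only in Section 3.2.

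The following lemma says that more competition cannot give a single man a partner, whichever stable matchings are compared.

**Lemma 1.** *Let $\mu$ be stable on $(M,W)$ and let $\mu'$ be stable on $(M',W)$, where $M\subseteq M'$. Every man of $M$ who is single in $\mu$ is single in $\mu'$.*

*Proof.* Let $B=\{m\in M:\mu'(m)>_m\mu(m)\}$. For $m\in B$, the partner $w=\mu'(m)$ is a woman. Since $(m,w)$ does not block $\mu$, she prefers $m^*=\mu(w)$ to $m$. In particular, $m^*$ is a man of $M$. Since $(m^*,w)$ does not block $\mu'$, we have $m^*\in B$. The map $m\mapsto m^*$ from $B$ to $B$ is injective, hence onto. So every man of $B$ is matched in $\mu$. But a man who is single in $\mu$ and matched in $\mu'$ would belong to $B$. ∎

Taking $M=M'$, and then exchanging the sides, shows that all stable matchings of a market match the same persons. This recovers a theorem of McVitie and Wilson [1970].

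## 3 Three-sided matching markets

A *PhD market* consists of advisors $A$, students $S$ and co-advisors $C$, with preferences on the two-sided markets $(A,S)$ and $(S,C)$. A matching is a set of disjoint triples in $A\times S\times C$. Equivalently, it is a matching $\alpha$ on $(A,S)$ together with a matching $\beta$ on $(S,C)$ that matches the same students.

Following Mordig et al. [2021], the matching is *stable* if $\alpha$ and $\beta$ are individually rational and

1. no single student lies both in a blocking pair of $\alpha$ and in a blocking pair of $\beta$;
2. no matched student lies in a blocking pair of $\alpha$ or of $\beta$.

Blocking pairs are taken in the full markets $(A,S)$ and $(S,C)$. Any ties between partners are broken once, at the start. This destroys no blocking pair, so we may assume strict preferences.

### 3.1 Corrected PhD algorithm

Algorithm 1 maintains the set $R$ of students who have been removed from the advisor market. A call to the *engine* $\mathrm{Match}$ returns an arbitrary stable matching of the given market, and different calls may use different engines.

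> **Algorithm 1: PhD market – corrected PhD algorithm**
>
> **Input:** PhD market $(A,S,C)$. **Output:** stable matching $(\alpha,\beta)$.
>
> $R\gets\emptyset$
>
> **do**
> 1. $\alpha\gets\mathrm{Match}(A,\,S\setminus R)$, and $S_m\gets$ the students matched in $\alpha$
> 2. $\beta\gets\mathrm{Match}(S_m\cup R,\,C)$, and $S_u\gets$ the students of $S_m$ who are single in $\beta$
> 3. $R\gets R\cup S_u$
>
> **while** $S_u\ne\emptyset$
>
> **return** $(\alpha,\beta)$

The *original* PhD algorithm differs only in line 2, where it calls $\mathrm{Match}(S_m,C)$.

**Theorem 2.** *For every PhD market and every choice of engines, Algorithm 1 stops within $|S|+1$ iterations and returns a stable matching. The sets $R,S_m,S_u$ of each iteration, and the set of persons finally matched, do not depend on the engines.*

*Proof.* For $X\subseteq S$, let $U_A(X)$ and $U_C(X)$ be the sets of students of $X$ left single by a stable matching of $(A,X)$ and of $(X,C)$, respectively. By Lemma 1, these sets are well defined and increase with $X$. Hence
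$$F(R)=U_C\bigl(S\setminus U_A(S\setminus R)\bigr)$$
increases with $R$.

In each iteration, $S_m\cup R=S\setminus U_A(S\setminus R)$, so $S_u=F(R)\setminus R$. The inclusion $R\subseteq F(R)$ holds initially. It persists, because line 3 then replaces $R$ by $F(R)$, and $F(R)\subseteq F(F(R))$. So within $|S|+1$ iterations the loop stops with $R=F(R)$. None of these sets depends on the engines. By Lemma 1, neither do the persons matched in the last two calls.

Let $Q=U_A(S\setminus R)$ in the last iteration, so that $Q\cap R=\emptyset$. Then

- $\alpha$ is stable on $(A,S\setminus R)$, and the students it leaves single there are those of $Q$;
- $\beta$ is stable on $(S\setminus Q,C)$, and the students it leaves single there are those of $R$.

Thus both are individually rational and match exactly the students outside $Q\cup R$. A student in a blocking pair of $\alpha$ must lie in $R$, and a student in a blocking pair of $\beta$ must lie in $Q$. No student lies in both sets, and a matched student lies in neither. ∎

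### 3.2 Original PhD algorithm

**A counterexample.** Take students $s_1,s_2,s_3$ and co-advisors $c_1,c_2$. Give each $s_i$ a *private* advisor $a_i$, meaning that on $(A,S)$ the two accept only each other. On $(S,C)$, the acceptable partners, best first, are
$$s_1:c_1,c_2\qquad s_2:c_2,c_1\qquad s_3:c_1\qquad\quad c_1:s_2,s_3,s_1\qquad c_2:s_1,s_2 .$$
Here $s_3$ starts a cycle of rejections from which he gains nothing, a pattern familiar from school choice [Kesten, 2010].

Run the original algorithm with students proposing, as printed by Mordig et al. The first iteration finds $\{(s_1,c_2),(s_2,c_1)\}$ and removes $s_3$. The second gives both remaining students their first choice and returns
$$\{(a_1,s_1,c_1),\ (a_2,s_2,c_2)\}.$$
The triple $(a_3,s_3,c_1)$ blocks this matching. This refutes their Theorem 5, the stability claim of their Theorem 6, and the extensions to quotas and $n$ sides. The faulty step is in the proof of their Lemma 4, which assumes that deleting single students leaves the GS matching unchanged.

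Only the last call can cause harm, and it is enough to let the co-advisors propose in it.

**Theorem 3.** *For every choice of engines, the original PhD algorithm computes the same sets $R,S_m,S_u$ and matches the same persons as Algorithm 1. If its last call returns the co-advisor-optimal stable matching of $(S_m,C)$, its output is stable.*

*Proof.* Suppose both algorithms begin an iteration with the same $R$. By Lemma 1, they find the same $S_m$. Since $R\subseteq F(R)$, the matching $\beta$ of Algorithm 1 leaves all of $R$ single, so it is also a stable matching of $(S_m,C)$. By Lemma 1, the matching $\lambda$ that the original algorithm finds on $(S_m,C)$ matches the same persons. The first claim follows by induction.

If the last $\lambda$ is co-advisor-optimal, then $\lambda(c)\ge_c\beta(c)$ for all $c\in C$. A pair $(s,c)$ with $s\in R$ that blocked $\lambda$ would therefore block $\beta$. So $\lambda$ is stable on $(S_m\cup R,C)$, and the output is a possible output of Algorithm 1. ∎

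The optimality condition cannot be relaxed for an engine that sees only its own market.

**Proposition 4.** *Let $\lambda$ be a stable matching of a market $(X,C)$ that matches all of $X$ and is not co-advisor-optimal. There is a PhD market in which the last call of the original algorithm is $\mathrm{Match}(X,C)$, and the answer $\lambda$ makes the output unstable.*

*Proof.* Let $\beta$ be co-advisor-optimal on $(X,C)$, and choose $c$ with $\beta(c)>_c\lambda(c)$. Add a student $s$ whose only acceptable co-advisor is $c$, and whom $c$ ranks directly below $\beta(c)$. Give every student a private advisor. The matching $\beta$ is stable on $(X\cup\{s\},C)$, so by Lemma 1 the first iteration removes exactly $s$. The second iteration calls $\mathrm{Match}(X,C)$ and is the last. If the answer is $\lambda$, then $s$ blocks together with his private advisor and $c$. ∎

**Running time.** Mordig et al. give a quadratic bound up to logarithmic factors, which come from waiting lists. In Algorithm 1 nobody leaves the co-advisor market, so waiting lists are unnecessary. The proposal process below is essentially that of Ostrovsky [2008] and of Zhong and Bai [2019].

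**Proposition 5.** *With GS engines that resume where they stopped, Algorithm 1 can be implemented in time $\mathcal O((|A|+|C|)|S|)$.*

*Proof.* In line 1, advisors propose down their lists, and each student outside $R$ holds his best acceptable proposal so far. A student who enters $R$ releases his advisor and rejects all later proposals. When proposals stop, any student outside $R$ whom an advisor prefers to his own match has rejected that advisor. The student therefore holds someone better or finds the advisor unacceptable. So $\alpha$ is stable on $(A,S\setminus R)$.

A student leaves $S_m$ only by entering $R$, so $S_m\cup R$ only grows. Line 2 can thus be a single student-proposing GS run in which some students start late. A student joins $S_m$ on his first acceptable proposal, and joins $S_u$ on exhausting his list of co-advisors. Each pair accounts for at most one proposal over all iterations. With rank tables and queues of free proposers, each proposal and each set update takes constant time. ∎

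The final $R$ does not depend on the engines. Hence the output for any other engines, in either version of the algorithm, costs just two further calls. In particular, the same bound holds for Theorem 3 with GS in the last iteration.

## 4 Multi-sided markets

We now treat $n\ge2$ sides and quotas together. A *two-sided market with quotas* is a finite bipartite graph whose edges are the mutually acceptable pairs. Parallel edges represent pairs that may match repeatedly. Each person $p$ ranks his edges strictly and has an integer quota $q_p\ge0$. A matching $\mu$ contains at most $q_p$ edges at $p$, and his unused places are his *vacancies*.

Person $p$ *wants* an incident edge $e\notin\mu$ if he has a vacancy or prefers $e$ to one of his edges in $\mu$. An edge *blocks* if both ends want it. A stable matching, that is, one with no blocking edge, always exists [see Fleiner, 2003].

An *$n$-sided market* has sides $S_1,\dots,S_n$, one quota for each person, and a two-sided market on each $(S_k,S_{k+1})$, called market $k$. A matching consists of matchings $\mu_1,\dots,\mu_{n-1}$ of these markets such that each person of an inner side has equally many edges in his two markets. The edges can then be chained into complete $n$-tuples.

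**Definition 6.** A *blocking path* is a path $p_i,e_i,p_{i+1},\dots,e_{j-1},p_j$, with $i<j$ and $p_k\in S_k$, such that

- each $e_k$ blocks $\mu_k$;
- $i=1$, or $p_i$ prefers $e_i$ to one of his edges in $\mu_i$;
- $j=n$, or $p_j$ prefers $e_{j-1}$ to one of his edges in $\mu_{j-1}$.

This is the chain form of blocking used by Ostrovsky [2008] and Fleiner [2014]. Excluding it gives stability in both senses of Mordig et al. For unit quotas, their blocking $n$-tuple consists of matched pairs and at least one blocking pair, and a maximal run of blocking pairs is a blocking path. For three sides with quotas, their blocking triple either fills a student's vacancy or improves one of his partners. This gives a blocking path with two edges or one edge, respectively.

Algorithm 2 replaces the sets $Q$ and $R$ by vacancy counts $u$ and $r$. Places that a person cannot fill in one of his markets are withheld from the other.

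> **Algorithm 2: $n$-sided market with quotas**
>
> **Input:** $n$-sided market with quotas $q$. **Output:** matching $(\mu_1,\dots,\mu_{n-1})$.
>
> $u\gets0$ and $r'\gets0$
>
> **do**
> 1. $r\gets r'$
> 2. **for** $k=1,\dots,n-1$:
>    - $\mu_k\gets$ any stable matching of market $k$ with the *reduced quotas* $q-u$ on $S_k$ and $q-r$ on $S_{k+1}$
>    - store its vacancies under these quotas in $r'$ for $S_k$, and in $u$ for $S_{k+1}$
>
> **while** $r'\ne r$
>
> **return** $(\mu_1,\dots,\mu_{n-1})$

**Theorem 7.** *For every $n$-sided market with quotas and every choice of engines, Algorithm 2 stops within $1+\sum_pq_p$ iterations and returns a matching with no blocking path. The number of matches of each person does not depend on the engines.*

The proof follows that of Theorem 2 and is given in Appendices A and B.

## 5 Conclusion

If failed students stay in the co-advisor market, the PhD algorithm iterates a monotone map on sets of students. At a fixed point, each single student is present and unmatched in one of the two markets, and this gives stability for every engine. The original algorithm reaches the same sets but leaves the removed students out of its last call. Letting co-advisors propose in that call repairs it. We have not treated incompatible advisor–co-advisor pairs, where the two markets no longer interact only through the set of matched students.

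## A Quotas

Lemma 1 extends to quotas if we count edges instead of persons.

**Lemma 8.** *Let $\mu$ and $\mu'$ be stable matchings of the same two-sided market under quotas $q$ and $q'$. Suppose that $q'\ge q$ on men and $q'\le q$ on women. Then each man has at least as many vacancies in $\mu'$ as in $\mu$, and each woman has at most as many.*

*Proof.* Call the edges of $\mu\setminus\mu'$ *old* and those of $\mu'\setminus\mu$ *new*. Write $\mathrm{old}(Y)$ and $\mathrm{new}(Y)$ for their numbers at a set $Y$ of persons on one side. Let $B$ be the set of men who have at least as many new edges as old ones, and who want each of their new edges under $\mu$. Let $N$ be the set of women joined to $B$ by a new edge.

Take $w\in N$, joined to $B$ by the new edge $e$. Since $e$ does not block $\mu$, she has no vacancy in $\mu$ and prefers all her edges in $\mu$ to $e$. As $q_w\ge q'_w$, she has at least as many old edges as new ones. Under $\mu'$, she also wants each of her old edges $f$.

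Such an $f$ does not block $\mu'$, so its other end $m$ has no vacancy in $\mu'$ and prefers all his edges in $\mu'$ to $f$. As $q'_m\ge q_m$, this gives $m\in B$. Therefore
$$\mathrm{new}(B)\le\mathrm{new}(N)\le\mathrm{old}(N)\le\mathrm{old}(B),$$
and every man of $B$ has exactly as many new edges as old ones.

A man with a vacancy in $\mu$ wants all his new edges. If he had more new edges than old ones, he would lie in $B$, a contradiction. Since his quota does not decrease, neither does his number of vacancies. For a man with no vacancy in $\mu$, there is nothing to prove. The claim for women follows by exchanging the two sides and the two matchings. ∎

## B Multi-sided markets

*Proof of Theorem 7.* Throughout the algorithm, the vectors $u,r,r'$ lie between $0$ and $q$. Moreover, $u=0$ on $S_1$ and $r=r'=0$ on $S_n$.

Compare two iterations, with arbitrary engines, that start from vectors $r\le\tilde r$. Suppose that $u\ge\tilde u$ on $S_k$, as is true for $k=1$. Lemma 8 in market $k$ gives $r'\le\tilde r'$ on $S_k$ and $u\ge\tilde u$ on $S_{k+1}$. By induction, both inequalities hold on all sides. The case $r=\tilde r$ shows that $r'$ and $u$ depend only on $r$. The general case shows that $r\mapsto r'$ is monotone. Starting from $0$, it therefore reaches a fixed point within $1+\sum_pq_p$ iterations.

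At the fixed point, each person $p$ has $q_p-u_p-r_p$ edges in each of his markets. So the output is a matching, and these numbers do not depend on the engines.

Suppose that $p_i,e_i,\dots,e_{j-1},p_j$ is a blocking path. We show by induction that, for $i\le k<j$, person $p_k$ wants $e_k$ even under the reduced quotas of market $k$. For $k=i$, either $i=1$ and his quota is not reduced, or he prefers $e_i$ to one of his edges.

Suppose the claim holds for some $k<j-1$. By stability of $\mu_k$, person $p_{k+1}$ has no vacancy under the reduced quotas, so $u_{p_{k+1}}=0$. His quota in market $k+1$ is thus not reduced, and he still wants $e_{k+1}$. This completes the induction.

Finally, $p_j$ also wants $e_{j-1}$ under the reduced quotas: either $j=n$ and his quota is not reduced, or he prefers $e_{j-1}$ to one of his edges. So $e_{j-1}$ blocks $\mu_{j-1}$ under the reduced quotas, contradicting its stability. ∎
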